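# Risk Bounds for Maximum Margin Classification on Sub-Gaussian Mixtures without Over-parameterization Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known exponential risk bounds for the maximum margin classifier on sub-Gaussian mixtures require either so much over-parameterization that every training point is a support vector, or a mean vector longer than every noise vector. We remove these requirements. For Gaussian mixtures, we show that a sharpened form of the bound of Cao, Gu and Belkin holds for every dimension and every covariance matrix, whenever the training data are linearly separable. For sub-Gaussian mixtures, one term of the bound acquires an explicit factor. This factor is at most 2 when the effective rank is at least the sample size, is always at most logarithmic, and cannot be removed. We also give a refinement that is insensitive to large leading eigenvalues, and we prove matching lower bounds for Gaussian mixtures whose spectral tail has large effective rank.

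## 1 Introduction

A classifier can fit a sample from two overlapping classes perfectly and still predict well. A standard model for this *benign overfitting* is the maximum margin linear classifier $\hat\theta_{\rm SVM}$, trained on $n$ points from a sub-Gaussian mixture with means $\pm\mu$ and covariance $\Sigma$ [5, 7, 21]. Cao, Gu and Belkin [5] proved that if $\|\mu\|_2^2\ge C\|\mu\|_\Sigma$ and
$$
\operatorname{tr}\Sigma\ge C\max\{n^{3/2}\|\Sigma\|_2,\ n\|\Sigma\|_F,\ n\sqrt{\log n}\,\|\mu\|_\Sigma\},\tag{1.1}
$$
then with probability at least $1-n^{-1}$ the population risk satisfies
$$
R(\hat\theta_{\rm SVM})\le\exp\left(\frac{-c\,n\|\mu\|_2^4}{n\|\mu\|_\Sigma^2+\|\Sigma\|_F^2+n\|\Sigma\|_2^2}\right).\tag{1.2}
$$

Minsker, Ndaoud and Shen [14] weakened (1.1) to
$$
\operatorname{tr}\Sigma\ge C\max\{n\|\Sigma\|_2,\ \sqrt{n\log n}\,\|\Sigma\|_F,\ n\sqrt{\log n}\,\|\mu\|_\Sigma\}.\tag{1.3}
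$$
They also replaced $n\|\Sigma\|_2^2$ in (1.2) by $\log(1/\delta)\|\Sigma\|_2^2$, where $\delta$ is a failure probability, and they allowed some large leading eigenvalues. Tsigler, Chamon, Frei and Bartlett [19] gave sharp bounds for ridge regression and the minimum norm interpolator when the tail of the spectrum has large effective rank. Hashimoto, Volgushev and Zwiernik [9] treated heavy tails and label noise. They also covered very strong signals, where $\|\mu\|_2$ exceeds a constant multiple of the length of every noise vector in the sample.

Outside this last regime, these results reach $\hat\theta_{\rm SVM}$ through its equality with the minimum norm interpolator. That equality requires every training point to be a support vector, which is why (1.1) and (1.3) bound the trace from below and the signal from above. We show that the risk bound does not depend on this equality. Our contributions are the following.

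- For Gaussian mixtures, we prove (1.2), in the sharper form of [14], with **no condition on the dimension or the spectrum and no upper bound on the signal**. The bound holds with high probability whenever $\hat\theta_{\rm SVM}$ exists.
- For sub-Gaussian mixtures, we prove the same statement with $\|\mu\|_\Sigma^2$ multiplied by an explicit factor $\kappa\le2+\log n$. We have $\kappa\le2$ when $\operatorname{tr}\Sigma\ge n\|\Sigma\|_2$, and a family of examples attains the order of $\kappa$.
- We show that up to $cn$ leading eigenvalues can be left out of the bound if their directions carry little signal.
- For Gaussian mixtures with large tail effective rank, we prove a matching lower bound. When $\operatorname{tr}\Sigma\gg n\|\Sigma\|_2$, we determine the exact constant in the exponent.

**Additional Related Work.** The event that all points are support vectors is studied in [10]. When $n$ and $d$ grow proportionally, exact limits of the risk are available [11, 13, 15]. Our bounds are non-asymptotic and cover arbitrarily small risks. Distribution-free margin bounds, such as the recent one in [8], cannot certify a risk below order $1/n$. Buna, Liu and Rebeschini [3] show that interpolation can be suboptimal for the *excess* risk. This is compatible with our results, which concern the exponent of the risk itself.

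Our proofs use several known tools:

- the convex hull description of the maximum margin classifier [2], whose affine analogue appears in [19];
- splitting the spectrum into a head and a tail [1, 17];
- the block decomposition from compressed sensing [4];
- small-ball estimates combined with VC theory [12].

## 2 Problem Setting and Notation

**Notations.** We write $\|v\|_A=(v^\top Av)^{1/2}$ and $\log_+=\max\{\log,0\}$. The standard normal distribution function is $\Phi$, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector. For $J\subseteq[d]$, the vector $v_J$ is $v$ with the coordinates outside $J$ set to zero. The same notation applies to the columns of a matrix. We abbreviate $v_{\le k}=v_{[k]}$ and $v_{>k}=v-v_{\le k}$. Positive constants $c,C,C_0,\dots$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the parameter $\sigma_u$ below.

**Sub-Gaussian Mixture Model.** We use the model of [5]. The classifier is rotation equivariant, so we work in the eigenbasis and take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. The label $y$ is uniform on $\{\pm1\}$, and
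$$
x=y\mu+\Sigma^{1/2}u,\qquad\mu\neq0.
$$
The vector $u$ is independent of $y$. Its coordinates are independent, with mean 0, variance 1 and $\|u_j\|_{\psi_2}\le\sigma_u$. The mixture is *Gaussian* if $u\sim N(0,I)$.

The risk of $\theta$ is $R(\theta)=\mathbb P(y\langle\theta,x\rangle<0)$. Given $n$ independent pairs $(x_i,y_i)$, define
$$
\hat\theta_{\rm SVM}=\arg\min\{\|\theta\|_2:\ y_i\langle\theta,x_i\rangle\ge1\text{ for all }i\in[n]\}.
$$
The data are *separable* if this problem is feasible. For Gaussian mixtures with $d\ge n$, this holds almost surely.

**Connection to Logistic Regression.** On separable data, gradient descent on the logistic loss with a small step size converges in direction to $\hat\theta_{\rm SVM}$ [18]. Our bounds therefore apply to this limiting direction.

## 3 Main Results

We first state the upper bounds, then the lower bounds, and then some consequences.

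**Theorem 3.1.** *There are constants $C,c$ such that the following holds for every $d$ and $\Sigma$. Suppose that $n\ge C$, $\delta\in[1/n,1/2]$ and $\|\mu\|_2^2\ge C\|\mu\|_\Sigma$. Then with probability at least $1-\delta$, either the data are not separable or*
$$
R(\hat\theta_{\rm SVM})\le\exp\left(\frac{-c\,n\|\mu\|_2^4}{\kappa\,n\|\mu\|_\Sigma^2+\|\Sigma\|_F^2+\log(1/\delta)\|\Sigma\|_2^2}\right).
$$
*Here $\kappa=1$ for Gaussian mixtures, and in general*
$$
\kappa=1+\min\left\{\ell^2,\ \frac{\ell\,\|\Sigma\|_2}{\|\mu\|_\Sigma}\right\},\qquad\ell=\sqrt{1+\log_+\frac{n\|\Sigma\|_2}{\operatorname{tr}\Sigma}}.
$$
*If $\operatorname{tr}\Sigma\ge Cn\|\Sigma\|_2$, then $\kappa\le2$ and the data are separable on the same event.*

By the last sentence, Theorem 3.1 contains the bounds obtained under (1.1) and (1.3). With $\kappa=1$, the bound is the one proved in [14] for the averaging classifier $n^{-1}\sum_iy_ix_i$, which is shown there to be minimax optimal up to constants in the exponent.

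Theorem 3.1 is the case $k=0$ of a bound that leaves out the first $k$ eigenvalues. For $0\le k<d$, let
$$
a_k=\|\mu_{\le k}\|_{\Sigma^{-1}},\qquad b_k=\|\mu_{>k}\|_\Sigma,\qquad\rho_k=\frac1n\sum_{j>k}\lambda_j.
$$
Set $\omega_0=0$ and $\omega_k^2=a_k^2+(k+\log(1/\delta))/n$ for $k\ge1$. Define
$$
V_k^2=b_k^2+\frac1n\Big(\sum_{j>k}\lambda_j^2+\lambda_{k+1}^2\log(1/\delta)\Big)+\omega_k^2\rho_k^2.
$$
This quantity is modeled on the bias and variance terms for least squares in [1, 19]. Next, let
$$
D(t)=\sum_{j=1}^d\min\{\lambda_j/t,1\},\qquad N_k=\min\{n,\max\{1,D(V_k)\}\},\qquad L_k=\sqrt{\log(en/N_k)}.
$$
Finally, put $W_k=V_k$ for Gaussian mixtures, and in general
$$
W_k^2=V_k^2+L_kb_k\min\{L_kb_k,\lambda_1\}.
$$

**Theorem 3.2.** *There are constants $C,c$ such that the following holds. Suppose that $n\ge C$, $\delta\in[1/n,1/2]$, and $0\le k<d$ satisfies*
$$
k\le n/C,\qquad a_k\le1/C,\qquad\|\mu_{>k}\|_2^2\ge C(b_k+a_kW_k).
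$$
*Then with probability at least $1-\delta$, either the data are not separable or*
$$
R(\hat\theta_{\rm SVM})\le\exp\big(-c\,\|\mu_{>k}\|_2^4/W_k^2\big).
$$

For example, if the mixture is Gaussian and $\mu_{\le k}=0$, this bound does not involve $\lambda_1,\dots,\lambda_k$.

**Population Risk Lower Bound.** When the tail of the spectrum has large effective rank, the exponent in Theorem 3.2 has the correct order.

**Theorem 3.3.** *There are absolute constants $C_*,C$ such that the following holds for Gaussian mixtures with $n\ge C$.*

1. *Suppose that $\operatorname{tr}\Sigma\ge C_*n\|\Sigma\|_2$ and $\|\mu\|_2^2\ge\|\mu\|_\Sigma$. With probability at least $1-n^{-1}$,*
$$
R(\hat\theta_{\rm SVM})=\Phi\left(-\frac{(1+\zeta_1)\|\mu\|_2^2}{(\|\mu\|_\Sigma^2+\|\Sigma\|_F^2/n)^{1/2}+\zeta_2}\right),
$$
*where $|\zeta_1|\le C\big(\sqrt{n\|\Sigma\|_2/\operatorname{tr}\Sigma}+\sqrt{\log(n)/n}\big)$ and $|\zeta_2|\le C\|\Sigma\|_2\sqrt{\log(n)/n}$.*
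2. *Suppose that the smallest $k<d$ with $\rho_k\ge C_*\lambda_{k+1}$ exists and satisfies $k\le n$ and $a_k\le1$. For $\delta\in[1/n,1/2]$, with probability at least $1-\delta$,*
$$
R(\hat\theta_{\rm SVM})\ge c_\delta\exp\big(-C_\delta\|\mu_{>k}\|_2^4/V_k^2\big),
$$
*where $c_\delta,C_\delta>0$ depend only on $\delta$.*

Part 1 implies both lower bounds of [5], since $\zeta_2$ is negligible in the two cases treated there. The next result shows that $\kappa$ is needed outside the Gaussian case.

**Proposition 3.4.** *There is an absolute constant $\sigma_u$ with the following property. For all large $n$ and every $\lambda\in[1,\sqrt{\log n}/8]$, there are sub-Gaussian mixtures with $\|\mu\|_\Sigma=1$, $\|\Sigma\|_2=\lambda$, $\|\Sigma\|_F^2\le\log n$, $\kappa\asymp\lambda\sqrt{\log n}$ and $\|\mu\|_2$ arbitrarily large, for which, with probability at least $1/4$, the data are separable and*
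$$
R(\hat\theta_{\rm SVM})\ge\exp\left(-\frac{16\|\mu\|_2^4}{\lambda\sqrt{\log n}}\right).
$$

These mixtures attain the exponent of Theorem 3.1 up to a constant. Taking $\lambda=1$ shows that (1.2), without a trace condition, is false for general sub-Gaussian mixtures.

**Implications for Specific Examples.** In the isotropic case, the factor $\kappa$ can be dropped for all sub-Gaussian mixtures.

**Corollary 3.5 (Isotropic sub-Gaussian mixtures).** *Let $\Sigma=I$, $n\ge C$ and $\|\mu\|_2\ge C$. For every $d$, with probability at least $1-n^{-1}$, either the data are not separable or*
$$
R(\hat\theta_{\rm SVM})\le\exp\left(-\frac{c\,n\|\mu\|_2^4}{n\|\mu\|_2^2+d}\right).
$$

This bound was obtained for $d\gtrsim n^2+n\sqrt{\log n}\,\|\mu\|_2$ in [5], and for $d\gtrsim n\log n+n\sqrt{\log n}\,\|\mu\|_2$ in [14].

**Corollary 3.6 (Polynomial spectrum decay).** *Consider Gaussian mixtures with $\lambda_j=j^{-\gamma}$ for a fixed $\gamma\ge0$, and let $d\ge n\to\infty$. Then $R(\hat\theta_{\rm SVM})\to0$ in probability provided that*
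$$
\|\mu\|_2\gg\begin{cases}1+n^{-1/4}d^{1/4-\gamma/2},&\gamma<1/2,\\1+(\log(d)/n)^{1/4},&\gamma=1/2,\\1,&\gamma>1/2.\end{cases}
$$

The corresponding result in [5] needs $\gamma<1$, $d\gtrsim n^{3/(2-2\gamma)}$ and an upper bound on $\|\mu\|_\Sigma$. For $\gamma>1$ the trace is bounded, so for large $n$ both (1.1) and (1.3) fail in every dimension.

## 4 Proof of the Main Results

The proof distinguishes two cases according to the dual weights of the classifier. If the weights are spread over many points, the classifier is well correlated with $\mu$. If they are concentrated, a VC argument bounds the risk directly.

**Step 1. A Variational Inequality.** Let $\xi_i=y_i\Sigma^{1/2}u_i$, and let $\Xi\in\mathbb R^{n\times d}$ have rows $\xi_i^\top$. Then $z_i:=y_ix_i=\mu+\xi_i$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and choose
$$
\alpha\in\arg\min_{\beta\in\Delta}\|\mu+\Xi^\top\beta\|_2,\qquad w=\mu+\Xi^\top\alpha.
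$$

**Lemma 4.1.** *The data are separable if and only if $w\ne0$, and then $\hat\theta_{\rm SVM}=w/\|w\|_2^2$. Moreover, for all $\beta\in\Delta$, $o\in\mathbb R^n$ and $p\in\mathbb R^d$, the vector $v=w-p$ satisfies*
$$
\|v\|_2^2\le\langle\mu+\Xi^\top o-p,\,v\rangle+(\beta-o)^\top\Xi v+(\beta-\alpha)^\top\Xi p.\tag{4.1}
$$

*Proof.* The vector $w$ is the point of the convex hull of the $z_i$ nearest to the origin, so $\langle z_i,w\rangle\ge\|w\|_2^2$ for all $i$. Hence $w/\|w\|_2^2$ is feasible if $w\ne0$. Conversely, any feasible $\theta$ has $\langle\theta,w\rangle\ge1$, so $w\ne0$ and $\|\theta\|_2\ge1/\|w\|_2$.

Averaging the inequalities $\langle z_i-w,w\rangle\ge0$ with weights $\beta$ gives $(\beta-\alpha)^\top\Xi w\ge0$. To obtain (4.1), substitute $w=p+v$ and $\Xi^\top(\alpha-o)=v-(\mu+\Xi^\top o-p)$. ∎

**Step 2. Concentrated Dual Weights Imply Small Risk.** The quantity $\|\alpha\|_2^{-2}$ acts as an effective number of support vectors. It can be much smaller than their actual number, but it still controls the risk.

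**Proposition 4.2.** *There is a constant $C$ such that for each fixed $G\ge1$, with probability at least $1-O(n^{-2})$,*
$$
w\ne0\ \text{ and }\ n\|\alpha\|_2^2\ge G\quad\Longrightarrow\quad R(w)\le CG^{-1/4}.
$$

**Step 3. A Bound on $\|w\|_\Sigma$.** We apply (4.1) with weights $\beta$ that favor the points on which $\langle\xi_i,v\rangle$ is negative. This moves a multiple of $\|v\|_\Sigma$ to the left side and leads to the following bound.

**Proposition 4.3.** *There is a constant $C_0$ such that if $n\ge C_0$, $\delta\in[1/n,1/2]$, $k\le n/C_0$ and $a_k\le1/C_0$, then $\|w\|_\Sigma\le C_0W_k$ with probability at least $1-\delta/2-O(n^{-2})$.*

Both propositions are proved in Appendix A. We need two more facts. For $\beta\in\Delta$, put
$$
\Lambda(\beta)=\sqrt{\log(en\|\beta\|_2^2)}\in\big[1,\sqrt{\log(en)}\big].
$$
First, Lemma A.1 with $B=p^\top$ shows that for each fixed $p\in\mathbb R^d$, with probability at least $1-n^{-2}$,
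$$
\|\Xi p\|_2\le C_3\sqrt n\,\|p\|_\Sigma,\qquad|\beta^\top\Xi p|\le C_3\|p\|_\Sigma\,\Lambda(\beta)\quad\text{for all }\beta\in\Delta.\tag{4.2}
$$
Second, the Chernoff bound for sums of independent sub-Gaussian variables gives
$$
R(\theta)\le\exp\big(-c\langle\theta,\mu\rangle^2/\|\theta\|_\Sigma^2\big)\quad\text{whenever }\langle\theta,\mu\rangle>0.\tag{4.3}
$$

*Proof of Theorem 3.2.* The claim is trivial if $\mu_{>k}=0$. Otherwise let $S=\|\mu_{>k}\|_2^2/(2C_3b_k)$, which exceeds any given constant once $C$ is large. Intersect the events of Proposition 4.2 with $G=e^{S^2-1}$, of Proposition 4.3, and of (4.2) with $p=\mu_{>k}$. The failure probability is at most $\delta/2+O(n^{-2})\le\delta$. Suppose that $w\ne0$.

If $\Lambda(\alpha)\ge S$, then $n\|\alpha\|_2^2\ge G$, so $R(w)\lesssim e^{-S^2/4}$. As $S$ is large, $R(w)\le e^{-S^2/8}$. This suffices because $b_k\le W_k$.

If $\Lambda(\alpha)<S$, then
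$$
\langle w,\mu\rangle=\|\mu_{>k}\|_2^2+\alpha^\top\Xi\mu_{>k}+\langle w,\mu_{\le k}\rangle\ge\tfrac12\|\mu_{>k}\|_2^2-C_0a_kW_k\ge\tfrac14\|\mu_{>k}\|_2^2.
$$
Now apply (4.3) with $\|w\|_\Sigma\le C_0W_k$. ∎

*Proof of Theorem 3.1.* Take $k=0$ in Theorem 3.2 and drop the subscripts. This gives the Gaussian bound.

In general, $D(V)\ge\operatorname{tr}\Sigma/\max\{V,\lambda_1\}$, so $L^2\le\ell^2+\log_+(V/\lambda_1)$. If $V\le\lambda_1$, then $L\le\ell$. If $V>\lambda_1$, then $b\le V$ gives
$$
Lb\lambda_1\le\ell b\lambda_1+b\lambda_1\sqrt{\log(V/\lambda_1)}\le\ell b\min\{\ell b,\lambda_1\}+\lambda_1^2+V^2.
$$
In both cases $W^2\le3V^2+(\kappa-1)b^2$, which proves the risk bound.

Finally, suppose that $\operatorname{tr}\Sigma\ge Cn\lambda_1$, and let $P$ be the orthogonal projection onto $\mu^\perp$. Apply Lemma A.1(a) with $B=P$. There $\operatorname{tr}M\ge\operatorname{tr}\Sigma-\lambda_1$, $\|M\|_2\le\lambda_1$ and $\|M\|_F^2\le\lambda_1\operatorname{tr}M$, so $\Xi P\Xi^\top$ is positive definite. Hence $Pw=P\Xi^\top\alpha\ne0$. The additional failure probability $n^{-2}$ is absorbed in the $O(n^{-2})$ term above. ∎

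## 5 Conclusion and Future Work

The exponential risk bound for the maximum margin classifier holds throughout the separable regime. For Gaussian mixtures it needs no correction, and for sub-Gaussian mixtures it needs a factor that is at most logarithmic.

Two questions remain open. We have not determined the order of the exponent for every pair $(\mu,\Sigma)$, since Theorem 3.3 needs a spectral tail with large effective rank. Also, as in [5], our model has no label flipping noise.

## A Completing the Proof of Theorem 3.2

### A.1 Concentration Lemmas

Each lemma below is applied a bounded number of times, always to a deterministic matrix or index set.

**Lemma A.1.** *Fix a matrix $B$ with $d$ columns, and let $M=\Sigma^{1/2}B^\top B\Sigma^{1/2}$. With probability at least $1-n^{-2}$, both of the following hold.*

*(a) $\|\Xi B^\top B\Xi^\top-(\operatorname{tr}M)I\|_2\lesssim\sqrt n\|M\|_F+n\|M\|_2$. In particular, $\|B\Xi^\top\|_2^2\lesssim\operatorname{tr}M+n\|M\|_2$.*

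*(b) For all $\beta\in\Delta$,*
$$
\big|\,\|B\Xi^\top\beta\|_2-\sqrt{\operatorname{tr}M}\,\|\beta\|_2\,\big|\lesssim\|M\|_2^{1/2}\Lambda(\beta).
$$

*Proof.* Let $\Gamma=\Xi B^\top B\Xi^\top-(\operatorname{tr}M)I$, and fix a unit vector $f\in\mathbb R^n$. Given the labels, $g=\sum_if_iy_iu_i$ has independent centered coordinates with unit variance and bounded sub-Gaussian norms. Since $f^\top\Gamma f=g^\top Mg-\operatorname{tr}M$, the Hanson–Wright inequality [16] gives, for all $t>0$,
$$
\mathbb P\big(|f^\top\Gamma f|>C(\sqrt t\|M\|_F+t\|M\|_2)\big)\le2e^{-t}.\tag{A.1}
$$

For $s\in[n]$, let $t_s=s\log(en/s)\ge\max\{s,\log(en)\}$. There are at most $e^{2t_s}$ subsets of $[n]$ of size $\min\{2s,n\}$. The unit sphere on each has a $1/4$-net of size at most $9^{2s}\le e^{5t_s}$. Apply (A.1) with $t=10t_s$, and take a union bound over the nets and over $s$. With probability at least $1-2n(en)^{-3}\ge1-n^{-2}$, for every $s$, all principal submatrices of $\Gamma$ of order at most $2s$ have norm at most
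$$
\varepsilon_s=C(\sqrt{t_s}\|M\|_F+t_s\|M\|_2).
$$
Taking $s=n$ and using $\|M\|_F^2\le\|M\|_2\operatorname{tr}M$ proves (a).

For (b), take $s=\lceil\|\beta\|_2^{-2}\rceil\in[n]$, so that $t_s\|\beta\|_2^2\le2\Lambda(\beta)^2$. Sort the entries of $\beta$ in decreasing order and split them into consecutive blocks $\beta^{(j)}$ of size $s$. Then $\|\beta^{(j+1)}\|_2\le\|\beta^{(j)}\|_1/\sqrt s$, so
$$
\sum_j\|\beta^{(j)}\|_2\le\|\beta\|_2+s^{-1/2}\le2\|\beta\|_2.
$$
Any two blocks together involve at most $2s$ indices. Hence $|\beta^\top\Gamma\beta|\le4\varepsilon_s\|\beta\|_2^2$.

Write $X=\|B\Xi^\top\beta\|_2$, $Y=\sqrt{\operatorname{tr}M}\|\beta\|_2$ and $Z=\|M\|_2^{1/2}\Lambda(\beta)$. We have shown that $|X^2-Y^2|\lesssim YZ+Z^2$. If $Y>Z$, use $|X-Y|\le|X^2-Y^2|/Y$. Otherwise use $|X-Y|^2\le|X^2-Y^2|$. In both cases $|X-Y|\lesssim Z$. ∎

Let $\xi$ denote an independent copy of $\xi_1$.

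**Lemma A.2.** *Fix $H\subseteq[d]$. With probability at least $1-n^{-2}$, for all $v\in\mathbb R^d$ and $s\in\mathbb R$,*
$$
\Big|\frac1n\#\{i:\langle\xi_i,v_H\rangle\le s\}-\mathbb P(\langle\xi,v_H\rangle\le s)\Big|\le C\sqrt{\frac{|H|+\log n}{n}}.
$$
*Moreover, there is a constant $p_0>0$ such that $\mathbb P(\langle\xi,v\rangle\le-\|v\|_\Sigma/2)\ge p_0$ for all $v$.*

*Proof.* The halfspaces in question have VC dimension at most $|H|+1$. The expected uniform deviation is therefore $O(\sqrt{(|H|+1)/n})$ by [20, Theorem 8.3.23]. The bounded differences inequality gives the first claim. The second follows from the Paley–Zygmund inequality, the bound $\mathbb E\langle\xi,v\rangle^4\lesssim\|v\|_\Sigma^4$, and the symmetry of $\xi$, which comes from the independent sign $y$. ∎

### A.2 Proof of Proposition 4.2

We may assume that $G$ exceeds a large constant, since otherwise the conclusion is trivial. We may also assume that $G\le n$, since $\|\alpha\|_2\le1$. Let $N=n/\sqrt G$. Then $N\ge\sqrt n\ge\max\{2,\log n\}$.

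If $d\le N$, apply Lemma A.2 with $H=[d]$. Every separating vector then has risk $O(\sqrt{N/n})=O(G^{-1/4})$, and we are done.

Suppose that $d>N$. By continuity, there is $t>0$ with $D(t)=N$. Let $H=\{j:\lambda_j>t\}$ and $T=[d]\setminus H$. Then $|H|\le N$ and $\sum_{j\in T}\lambda_j\le tN$.

*The margin is large.* Let $B_0=\operatorname{diag}(\min\{1,t/\lambda_j\})^{1/2}$, let $P$ be the orthogonal projection onto $(B_0\mu)^\perp$, and set $B=PB_0$. Then $\|B\|_2\le1$ and $B\mu=0$. The matrix $M$ of Lemma A.1 satisfies $\|M\|_2\le t$ and $\operatorname{tr}M\ge t(N-1)\ge tN/2$.

Suppose that $s:=n\|\alpha\|_2^2\ge G$. Then $N\|\alpha\|_2^2=s/\sqrt G\ge\sqrt s$, and Lemma A.1(b) gives
$$
\|w\|_2\ge\|B\Xi^\top\alpha\|_2\ge\sqrt t\,\Big(s^{1/4}/\sqrt2-C\sqrt{\log(es)}\Big)\ge\tfrac12\sqrt t\,G^{1/4}.
$$
Thus $\theta=w/\|w\|_2^2$ satisfies $t\|\theta\|_2^2\le4G^{-1/2}$.

*The tail coordinates have little effect.* Lemma A.1(a) gives $\|\Xi_T\|_2^2\lesssim nt$. Therefore
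$$
\frac1n\sum_i\langle\xi_i,\theta_T\rangle^2\lesssim G^{-1/2},\qquad\mathbb E_\xi\langle\xi,\theta_T\rangle^2\le4G^{-1/2}.
$$
Let $F(\xi)=\langle\mu,\theta\rangle+\langle\xi,\theta_H\rangle$. Since $\langle z_i,\theta\rangle\ge1$, a training point with $F(\xi_i)\le1/2$ has $\langle\xi_i,\theta_T\rangle\ge1/2$. The fraction of such points is therefore $O(G^{-1/2})$. By Lemma A.2, $\mathbb P_\xi(F(\xi)\le1/2)\lesssim G^{-1/4}$. Chebyshev's inequality now gives
$$
R(w)\le\mathbb P_\xi(F(\xi)\le1/2)+\mathbb P_\xi(\langle\xi,\theta_T\rangle<-1/2)\lesssim G^{-1/4}.\qquad\blacksquare
$$

### A.3 Proof of Proposition 4.3

We drop the subscript $k$ from $a,b,\omega,V,N,L,W$. The constant $C_0$ is chosen last, and no other constant depends on it.

Choose a constant $K\ge1$ such that, for large $n$, the deviation in Lemma A.2 is at most $p_0/2$ whenever $|H|\le2n/K^2$. Set
$$
t=KV,\qquad H=[k]\cup\{j:\lambda_j>t\},\qquad T=[d]\setminus H,\qquad\tau=\sum_{j\in T}\lambda_j.
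$$
Since $\sum_{j>k}\lambda_j^2\le nV^2$, we have $|H|\le k+n/K^2\le2n/K^2$. By Lemma A.2, for every $v$ there are sets $I_+,I_-\subseteq[n]$, each of size $\lceil p_0n/2\rceil$, such that
$$
\pm\langle\xi_i,v_H\rangle\ge\tfrac12\|v_H\|_\Sigma\quad\text{for }i\in I_\pm.\tag{A.2}
$$
By Lemma A.1(a), for a constant $C_1\ge1$,
$$
\|\Xi_T\Xi_T^\top-\tau I\|_2\le C_1nt.\tag{A.3}
$$
We consider two deterministic cases.

**Case 1: $\tau\ge2C_1nt$.** Put $\rho=\tau/n$. Then $V\le t\le\rho\le\rho_k$, so $\omega\rho\le V$. All eigenvalues of $\Xi_T\Xi_T^\top$ lie in $[\tau/2,2\tau]$.

Let $\bar\xi=\Xi^\top\mathbf 1/n$, $m=\mu+\bar\xi$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Apply (A.1) twice with $f=\mathbf 1/\sqrt n$ and deviation parameter $\log(8/\delta)$. With probability at least $1-\delta/2$,
$$
\|\bar\xi_{>k}\|_\Sigma\lesssim V,\qquad\|m_{\le k}\|_{\Sigma^{-1}}\lesssim\omega.\tag{A.4}
$$
We claim that
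$$
\|\Pi\Xi m_{>k}\|_2\lesssim\sqrt n\,V.\tag{A.5}
$$
To see this, write $m_{>k}=\mu_{>k}+\bar\xi_J+\bar\xi_T$ with $J=H\setminus[k]$.

- The first term is handled by (4.2).
- For the second, Lemma A.1(a) gives $\|\Xi_J\Sigma^{-1/2}\|_2\lesssim\sqrt n$, and (A.4) gives $\|\bar\xi_J\|_\Sigma\lesssim V$.
- For the third, $\Pi\Xi\bar\xi_T=\Pi(\Xi_T\Xi_T^\top-\tau I)\mathbf 1/n$ has norm at most $C_1\sqrt n\,t$ by (A.3).

Now let $v=w-m_{>k}$, $\chi=\|v_H\|_\Sigma$ and $h=\alpha-\mathbf 1/n$. Since $v_T=\Xi_T^\top h$, we have $\sqrt n\|h\|_2\le\sqrt{2/\rho}\,\|v\|_2$.

For $\eta\in[0,1]$, let $g=(\eta/n)(\mathbf 1_{I_-}-\mathbf 1_{I_+})$, with the sets from (A.2). Then $\beta=\mathbf 1/n+g$ lies in $\Delta$, and $\|g\|_2\le\eta/\sqrt n$. With $c_0=p_0/2$,
$$
g^\top\Xi v=g^\top\Xi v_H+g^\top\Xi v_T\le-c_0\eta\chi+\eta\sqrt{2\rho}\,\|v\|_2.
$$
Apply (4.1) with $o=\mathbf 1/n$ and $p=m_{>k}$. The vector $\beta-\alpha=g-h$ is orthogonal to $\mathbf 1$, so (A.4) and (A.5) give
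$$
\|v\|_2^2+c_0\eta\chi\le C\big(\omega\chi+\eta\sqrt\rho\,\|v\|_2+V\eta+V\|v\|_2/\sqrt\rho\big).
$$
By Young's inequality,
$$
\tfrac12\|v\|_2^2+c_0\eta\chi\le C_2(\omega\chi+\rho\eta^2+V^2/\rho).
$$
Choosing $\eta=\min\{1,c_0\chi/(2C_2\rho)\}$ yields
$$
\|v\|_2^2+c_0\eta\chi\le2C_2(\omega\chi+V^2/\rho).\tag{A.6}
$$

Since $\omega^2\le a^2+(k+\log n)/n$, we have $4C_2\omega\le c_0$ when $C_0$ is large. If $\eta=1$, then (A.6) gives $\chi\lesssim V^2/\rho\le V$. If $\eta<1$, it gives $\chi^2\lesssim\rho\omega\chi+V^2\le V\chi+V^2$. In both cases $\chi\lesssim V$.

Returning to (A.6), we get $\|v\|_2^2\lesssim V^2/\rho$, so $\|v_T\|_\Sigma^2\le t\|v\|_2^2\lesssim V^2$. Together with $\|m_{>k}\|_\Sigma\lesssim V$, this proves $\|w\|_\Sigma\lesssim V$.

**Case 2: $\tau<2C_1nt$.** Let $L_0\ge2$ be a large constant. Put $q=L/2$ if the mixture is Gaussian and $L>L_0$, and put $q=1/2$ otherwise.

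*Choice of weights.* We claim that with probability $1-O(n^{-2})$, for every $v\in\mathbb R^d$ there is $\beta\in\Delta$ with
$$
\Lambda(\beta)\lesssim L,\qquad\beta^\top\Xi v\le-q\|v\|_\Sigma+C\sqrt V\,\|v\|_2.\tag{A.7}
$$
We will find a deterministic partition $[d]=H'\cup T'$ and a number $t'$ with $\lambda_j\le t'$ on $T'$, such that every $v$ admits $\beta\in\Delta$ with $\Lambda(\beta)\lesssim L$ and
$$
\beta^\top\Xi v_{H'}\le-q\|v_{H'}\|_\Sigma,\qquad\|\beta\|_2^2\sum_{j\in T'}\lambda_j+t'\Lambda(\beta)^2+t'q^2\lesssim V.\tag{A.8}
$$
This implies (A.7). Indeed, Lemma A.1(b) then gives $\|\Xi_{T'}^\top\beta\|_2\lesssim\sqrt V$, and $q\|v_{T'}\|_\Sigma\le q\sqrt{t'}\|v\|_2\lesssim\sqrt V\|v\|_2$.

If $L\le L_0$, take $(H',t')=(H,t)$ and let $\beta$ be uniform on $I_-$. Then $\|\beta\|_2^2\lesssim1/n$ and $\tau\lesssim nV$, so (A.8) holds.

If $L>L_0$, take $t'=V/L^2$ and $H'=\{j:\lambda_j>t'\}$. Here $N<n$, so $D(V)\le N=ne^{1-L^2}$. By the definition of $D$,
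$$
|H'|\le L^2N,\qquad\sum_{j\in T'}\lambda_j\le VN.
$$
Also $L^2N=N\log(en/N)\ge\log(en)$. The deviation in Lemma A.2 for $H'$ is therefore $O(Le^{-L^2/2})$.

The event $\langle\xi,v_{H'}\rangle\le-q\|v_{H'}\|_\Sigma$ has probability at least $\min\{p_0,\Phi(-L/2)\}$. For large $L_0$, this is at least $2e^{-L^2/4}$, while the deviation is at most $e^{-L^2/4}$. Hence at least $ne^{-L^2/4}$ training points satisfy the same inequality. Let $\beta$ be uniform on these points. Then $\|\beta\|_2^2\le e^{L^2/4}/n$, so $\Lambda(\beta)\le L$ and $N\|\beta\|_2^2\le1$. This gives (A.8) and proves the claim.

*Applying the variational inequality.* Let $v=w-\mu_{>k}$ and $\Lambda=\Lambda(\alpha)$. Apply (4.1) with $o=0$, $p=\mu_{>k}$ and the weights from (A.7). We have $\langle\mu_{\le k},v\rangle\le a\|v\|_\Sigma\le(q/2)\|v\|_\Sigma$. Using (4.2) and Young's inequality, we obtain
$$
\|v\|_2^2+q\|v\|_\Sigma\lesssim V+b(L+\Lambda).\tag{A.9}
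$$

*Bounding $\Lambda$.* We show that $\Lambda\lesssim L$. If $D(V)\le1$, then $L^2=\log(en)\ge\Lambda^2$. Otherwise $D(V)\ge N$. Apply Lemma A.1(b) with $B=\operatorname{diag}(\min\{1,V/\lambda_j\})^{1/2}$. Here $\|B\|_2\le1$, $\operatorname{tr}M=VD(V)$, $\|M\|_2\le V$ and $\|B\mu_{\le k}\|_2\le a\sqrt V$. Since $\Xi^\top\alpha=v-\mu_{\le k}$,
$$
\sqrt{VN}\,\|\alpha\|_2\le\|v\|_2+a\sqrt V+C\sqrt V\Lambda.
$$
Combining this with (A.9) and $b\le V$ gives
$$
e^{\Lambda^2-L^2}=N\|\alpha\|_2^2\lesssim L+\Lambda^2.
$$
If $\Lambda\ge2L$, then $e^{3\Lambda^2/4}\lesssim\Lambda^2$, which forces $\Lambda\lesssim1$. Since $L\ge1$, we have $\Lambda\lesssim L$ in all cases.

*Conclusion.* Inequality (A.9) now reads
$$
\|v\|_2^2+q\|v\|_\Sigma\lesssim V+bL.
$$
For Gaussian mixtures, $q\ge L/(2L_0)$, so $\|v\|_\Sigma\lesssim V$. For general mixtures, the same conclusion holds if $bL\le V$. If $bL>V$, we get both $\|v\|_\Sigma^2\lesssim(bL)^2$ and $\|v\|_\Sigma^2\le\lambda_1\|v\|_2^2\lesssim\lambda_1bL$. In every case $\|w\|_\Sigma\le b+\|v\|_\Sigma\lesssim W$. ∎

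## B Proof of the Lower Bounds

### B.1 Proof of Theorem 3.3

We treat both parts together, with $k=0$ in part 1. Write $a=a_k$, $b=b_k$, $\rho=\rho_k$ and $\varepsilon=(\lambda_{k+1}/\rho)^{1/2}\le C_*^{-1/2}$. The hypothesis forces $d\ge n$, so the data are separable almost surely, and
$$
R(\hat\theta_{\rm SVM})=\Phi(-\langle w,\mu\rangle/\|w\|_\Sigma).
$$
Define $\bar\xi$, $m$, $\Pi$, $h$ and $v=w-m_{>k}$ as in Case 1 above, and put
$$
X=\|w\|_\Sigma,\qquad Y=\sqrt\rho\,\|v\|_2,\qquad A_0=\rho\|m_{\le k}\|_{\Sigma^{-1}},\qquad A_1=\|m_{>k}\|_\Sigma.
$$

The following estimates hold with probability $1-O(n^{-2})$. Lemma A.1(a) gives $\|\Xi_{>k}\Xi_{>k}^\top-n\rho I\|_2\lesssim n\rho\varepsilon$. Choose $C_*$ so that this norm is at most $n\rho/2$ and $\varepsilon\le1/6$. Since $v_{>k}=\Xi_{>k}^\top h$, we get $\rho\sqrt n\|h\|_2\le\sqrt2\,Y$.

The rows of $\Xi$ are independent $N(0,\Sigma)$ vectors, so $\Pi\Xi$ is independent of $m$. A chi-square tail bound gives $\|\Pi\Xi m_{>k}\|_2\le2\sqrt nA_1$.

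Apply (4.1) with $\beta=o=\mathbf 1/n$ and $p=m_{>k}$, and note that $v_{\le k}=w_{\le k}$. This gives $Y^2\le A_0X+3A_1Y$. Hence
$$
Y\le\sqrt{A_0X}+3A_1,\qquad\|v_{>k}\|_\Sigma\le\varepsilon Y.\tag{B.1}
$$
We also have
$$
\langle w,\mu\rangle=\|\mu_{>k}\|_2^2+\langle w,\mu_{\le k}\rangle+\langle\bar\xi,\mu_{>k}\rangle+h^\top\Xi\mu_{>k}.
$$
By (4.2) and a Gaussian tail bound,
$$
\big|\langle w,\mu\rangle-\|\mu_{>k}\|_2^2\big|\le aX+Cb\sqrt{\log(n)/n}+CbY/\rho.\tag{B.2}
$$
Finally, let
$$
\bar V^2=\mathbb E(A_0^2+A_1^2)=b^2+\frac1n\sum_{j>k}\lambda_j^2+\rho^2\Big(a^2+\frac kn\Big).
$$

**Part 1.** Here $a=A_0=0$, so (B.1) gives $Y\le3A_1$ and $|X-A_1|\le3\varepsilon A_1$. The variable $A_1$ is a $(\lambda_1/\sqrt n)$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and the Poincaré inequality, $\zeta_2:=A_1-\bar V$ satisfies $|\zeta_2|\lesssim\lambda_1\sqrt{\log(n)/n}$ with probability $1-O(n^{-2})$.

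Since $\|\Sigma\|_F^2/n\le\varepsilon^2\rho^2$ and $\lambda_1=\varepsilon^2\rho$, it follows that $A_1\lesssim b+\varepsilon\rho$. Using $b^2\le\lambda_1\|\mu\|_2^2$ and $b\le\|\mu\|_2^2$, we get
$$
bY/\rho\lesssim b^2/\rho+\varepsilon b\lesssim\varepsilon\|\mu\|_2^2.
$$
By (B.2), $\langle w,\mu\rangle/X=(1+\zeta_1)\|\mu\|_2^2/A_1$ with $|\zeta_1|\lesssim\varepsilon+\sqrt{\log(n)/n}$. This proves part 1.

**Part 2.** By (B.1), $A_1\le X+\varepsilon Y$, and hence $Y\le2\sqrt{A_0X}+6X$.

If $k\ge1$, the minimality of $k$ gives $\rho\le\rho_{k-1}<C_*\lambda_k$. Also $m_{\le k}=w_{\le k}-\Xi_{\le k}^\top h$, and $\|\Xi_{\le k}\Sigma^{-1/2}\|_2\lesssim\sqrt n$ by Lemma A.1(a). Therefore
$$
A_0\le\rho X/\lambda_k+C\rho\sqrt n\|h\|_2\lesssim X+Y\lesssim X+\sqrt{A_0X}.
$$
Thus $A_0\lesssim X$, which is trivial for $k=0$. It follows that $A_0+A_1+Y\lesssim X$.

The Carbery–Wright inequality [6] states that a nonzero, nonnegative quadratic polynomial $Q$ in Gaussian variables satisfies $\mathbb P(Q\le s\,\mathbb EQ)\le C\sqrt s$ for all $s>0$. With $Q=A_0^2+A_1^2$, it shows that $X\gtrsim\delta\bar V$ outside a further event of probability at most $\delta/2$. By (B.2) and $b\le\bar V$,
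$$
\frac{\langle w,\mu\rangle}{X}\lesssim\frac1\delta\Big(1+\frac{\|\mu_{>k}\|_2^2}{\bar V}\Big)+\frac b\rho.
$$
If $b\le\rho$, the last term is at most 1. If $b>\rho$, then $\bar V^2\le b^2+3\rho^2\le4b^2$. Since $b^2\le\rho\|\mu_{>k}\|_2^2$, we then have $b/\rho\le2\|\mu_{>k}\|_2^2/\bar V$.

The claim follows from $V_k^2\le(1+\log(1/\delta))\bar V^2$ and the bound $\Phi(-s)\ge ce^{-s^2}$ for $s\ge0$. ∎

### B.2 Proof of Proposition 3.4

Let $s=\sqrt{\log n}$, $r=\lfloor s/(8\lambda)\rfloor\ge s/(16\lambda)$ and $d=r+1$. For a large number $\nu$, set
$$
\Sigma=\operatorname{diag}(\lambda,\dots,\lambda,\nu^{-2}),\qquad\mu=(0,\dots,0,\nu).
$$
The stated norms are immediate. Since $\operatorname{tr}\Sigma/\lambda\le r+1$, we have $\ell\asymp s$ and $\kappa\asymp\lambda s$.

For $j\le r$, let $u_j$ be a Rademacher variable with probability $1-n^{-2}$ and a standard Gaussian otherwise. Let $u_d$ equal $\pm s$ with probability $1/(2n)$ each. Otherwise let it equal $\pm s_0$ with equal probabilities, where $s_0\le1$ is chosen to make the variance 1. Since $\mathbb Ee^{u_d^2/4}\le e^{1/4}+n^{-3/4}\le2$, all sub-Gaussian norms are bounded by an absolute constant. By symmetry, $y_iu_i$ has the same law as $u$.

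Consider the event that exactly one index $i_0$ has $y_{i_0}u_{i_0d}=-s$, and that $|u_{ij}|=1$ for all $i$ and all $j\le r$. For large $n$, its probability is at least
$$
\tfrac12\big(1-\tfrac1{2n}\big)^{n-1}-r/n\ge1/4.
$$
On this event, if $\nu^2\ge2s$, every $i\ne i_0$ satisfies
$$
\langle z_i-z_{i_0},z_{i_0}\rangle\ge-2\lambda r+(s-1)(1-s/\nu^2)\ge-s/4+(s-1)/2\ge0.
$$
Hence $w=z_{i_0}\ne0$.

For a test point, with probability $n^{-2r}/2$ the first $r$ coordinates come from the Gaussian component and $yu_d<0$. Given this, $y\langle x,w\rangle$ is at most $\nu^2$ plus an $N(0,\lambda^2r)$ variable. For all sufficiently large $\nu$, therefore,
$$
R(w)\ge\tfrac12n^{-2r}\,\Phi\Big(-\frac{\nu^2}{\lambda\sqrt r}\Big)\ge\exp\Big(-\frac{\nu^4}{\lambda^2r}\Big)\ge\exp\Big(-\frac{16\nu^4}{\lambda s}\Big).\qquad\blacksquare
$$

## C Proof of Corollaries

*Proof of Corollary 3.5.* If $\ell\le\|\mu\|_2$, then $\kappa\le2$. The claim follows from Theorem 3.1 with $\delta=1/n$, because $\log n\le n\|\mu\|_2^2$.

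Otherwise $\ell>\|\mu\|_2\ge C$, so $d/n=e^{1-\ell^2}$ and $\ell^2\le\log(en)$. By Lemma A.2 with $H=[d]$, every separating vector has risk
$$
O\big(\sqrt{(d+\log n)/n}\big)=O(e^{-\ell^2/4}).
$$
For large $C$, this is at most $e^{-\|\mu\|_2^2/8}$, which implies the stated bound. ∎

*Proof of Corollary 3.6.* The data are separable almost surely. Since $\lambda_1=1$, we have $\|\mu\|_\Sigma\le\|\mu\|_2$, so the hypothesis of Theorem 3.1 holds eventually. With $\delta=1/n$ and $\kappa=1$, the theorem gives, with probability at least $1-n^{-1}$,
$$
-\log R(\hat\theta_{\rm SVM})\gtrsim\min\{\|\mu\|_2^2,\ n\|\mu\|_2^4/\|\Sigma\|_F^2\}.
$$
In the three cases, $\|\Sigma\|_F^2=\sum_{j\le d}j^{-2\gamma}$ has order $d^{1-2\gamma}$, $\log d$ and $1$, respectively. Under the stated conditions, the right side therefore tends to infinity. ∎
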